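# Conditional Lower Bounds for Minimum Latency Schemes: Exponent 3/2 on Trees, and at Least 3/2 in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *minimum latency problem* asks for a tour from a given root that minimizes the sum of the arrival times. We study how the running time of an approximation scheme must depend on the error $\epsilon$. Assume that for no $\delta>0$ can 3SAT with $N$ clauses be solved in time $2^{O(N^{1-\delta})}$. We show that then no scheme runs in time $2^{O(\epsilon^{-3/2+\delta})}n^{O(1)}$ for any $\delta>0$, either on weighted trees or in the Euclidean plane. On trees this is tight: we give an unconditional scheme with running time $2^{\epsilon^{-3/2-o(1)}}n^{O(1)}$. In the plane, under the same assumption, the bound separates minimum latency from the TSP, which has a $2^{O(1/\epsilon)}n^{O(1)}$ scheme.

## 1 Introduction

In the *minimum latency problem*, or *traveling repairman problem*, a server leaves a root and visits $n$ nodes so that their total waiting time is as small as possible. Arora and Karakostas [2] gave the first approximation schemes for weighted trees and Euclidean spaces. They showed that a near-optimal tour can be assembled from $O(\log n/\epsilon)$ salesman paths, about $1/\epsilon$ for each time scale. On trees this leads to running time $n^{O(\log n/\epsilon)}$.

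Later work improved the dependence on $n$. Sitters [15] observed that only about $1/\epsilon$ consecutive scales need to be handled together, and obtained time $n^{\mathrm{poly}(1/\epsilon)}$ on trees and in the plane. Skachkov and Dorn [16] obtained time $f(\epsilon)n^{O(1)}$ in every fixed dimension. Less is known about lower bounds. The problem is NP-hard on trees [14], and it has no fully polynomial scheme in the plane unless P = NP [16]. Hardness inherited from the TSP cannot say much more. The TSP is trivial on trees, and in the plane it has a $2^{O(1/\epsilon)}n^{O(1)}$ scheme, due to Kisfaludi-Bak, Nederlof and Węgrzycki [9].

Say that a scheme has *exponent* $\beta$ if it runs in time $2^{(1/\epsilon)^{\beta+o(1)}}n^{O(1)}$. Under Hypothesis (H) below, we prove that the best exponent on weighted trees is exactly $3/2$ (Sections 3 and 5). Under the same hypothesis the exponent in the plane is at least $3/2$ (Section 4). We do not know whether the planar bound is tight. Lower bounds of this type go back to Marx [10], but we know of none for minimum latency, on trees or in the plane, with an exponent above 1.

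The number $3/2$ arises as follows. Exchanging two nearby parts of a good tour changes its latency only to second order. As a result, one time scale carries about $\epsilon^{-1/2}$ bits that matter. (A similar square root appears in the load balancing results of Chen, Tao and Verschae [5].) The main work is to show that $1/\epsilon$ scales can be coupled so tightly that they cannot be solved one after another. A subtree can carry only a few bits reliably across that many scales. We use an error-correcting code to make a few bits enough.

**The hypothesis.** Our lower bounds are reductions from 3SAT, and they need only the following assumption.

> **(H)** For no $\delta>0$ is satisfiability of 3CNF formulas with $N$ clauses decidable in time $2^{O(N^{1-\delta})}$.

The Exponential Time Hypothesis implies (H). We do not assume ETH itself, of which refutations have recently been claimed (see the discussion in [3]). Other lower bounds from weakened forms of ETH appear in [3, 8]. To cover randomized schemes, assume (H) for randomized algorithms.

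### 1.1 Definitions

**Minimum latency.** *Given:* $n$ nodes in a metric space, one of them the root. *Goal:* order the nodes, starting at the root, so that the sum of the arrival times is smallest. We write OPT for this minimum.

**Tours.** We regard a tour as a closed walk from the root, which *serves* each node at its first visit. An *excursion* is the part of the walk between two consecutive visits to the root.

**Node weights.** A weighted tree is a tree with edge lengths. Our constructions also use node weights, which multiply the arrival times. These are removed at the end, so our bounds concern the problem without node weights.

## 2 The main idea: Many scales can be coupled

We treat excursions as jobs on a single machine. A *job* has a length $p$ and a weight $w$. Its *density* is $\rho=w/p$ and its *priority* is $\sqrt\rho$. The *cost* of a sequence of jobs, run without gaps, is the weighted sum of their midpoints. If job $i$ precedes job $i'$ and $\rho_i<\rho_{i'}$, they form an *inversion* of size $p_ip_{i'}(\rho_{i'}-\rho_i)$. Let Inv be the total size of all inversions.

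The *profile* $P(\rho)$ of a set of jobs is the total length of those with density above $\rho$. We view it as a vector in $L^2(0,\infty)$, following Cole et al. [6]. Then $\|P\|^2=\sum_{i,i'}\min(p_iw_{i'},p_{i'}w_i)$, so the cost is $\frac12\|P\|^2+\mathrm{Inv}$.

Fix a reference profile $P^*$. Put $\varphi(\rho)=\int_0^\rho P^*$, and call $\Phi(p,w)=p\,\varphi(w/p)$ the *price* of a job. The prices of the jobs add up to $\langle P,P^*\rangle$. Hence

$$\text{cost}=\sum_{\text{jobs}}\Phi-\tfrac12\|P^*\|^2+\tfrac12\|P-P^*\|^2+\mathrm{Inv}.\tag{1}$$

For a lower bound we drop the third term and account for each subtree separately. For an upper bound we arrange that $P$ is close to $P^*$.

Our instance will have $K\approx1/\epsilon$ time scales, called *stages*. In each stage the tour sets $B\approx\sqrt K$ switches. Many very light subtrees, called *checkers*, probe the switches, and a probe that finds the wrong setting causes an inversion. We first describe what the checkers compute.

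### 2.1 Reduction from 3SAT to probing

We use the quasilinear PCP theorem [4, 7], followed by the degree reduction of [12]. Together they turn a 3CNF formula with $N$ clauses, in polynomial time, into one with $N\,\mathrm{polylog}\,N$ clauses in which every variable occurs $O(1)$ times. A satisfiable formula stays satisfiable. Otherwise every assignment violates a constant fraction of the new clauses.

Create four *parts* of bits. For $r=1,2,3$, part $r$ contains a private copy of the $r$th variable of each clause. Part 4 contains the variables themselves. For each clause and each $r\le3$, a *test* demands that the three copies satisfy the clause and that the $r$th copy equal its original. There are $N'=N\,\mathrm{polylog}\,N$ tests. Each reads one bit from each part, and each bit is read by $O(1)$ tests. If the formula is unsatisfiable, every assignment fails a constant fraction of the tests.

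**Parameters.** Fix small negative powers of two $c$ and $\theta$, and let $\alpha=10^{-3}$. For an integer $j$ put $m=2^j$, $L=m^j$ and $K=8L$. Let $Q\ge c^{-j}$ be a sufficiently large fixed power of $m$. Thus $Q=K^{o(1)}$. Set

$$\kappa=Q^{-4},\quad\lambda=Q^{-12},\quad\sigma=Q^{-15},\quad\mu=Q^{-18},\quad\Delta=\frac{\mu}{\sqrt K},\quad B=\Big\lfloor\frac{\alpha\mu^2}{4\Delta}\Big\rfloor .$$

Take the least $j$ with $B(cm)^j\ge N'$. Then $N=K^{3/2-o(1)}$. We assume throughout that $N$ is large.

Store each part in an array with $B$ rows and with columns indexed by $[cm]^j$, spreading its bits evenly over the rows. Each row of each part is then read by an $O(1/B)$ fraction of the tests.

**The code.** Take a binary linear code of length $m$, dimension $cm$ and distance at least $cm$, whose first $cm$ coordinates are the message. The Gilbert–Varshamov argument finds one in time $2^{O(m)}$.

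For $q\in[cm]^j$, define a partial function $\mathrm{dec}_q$ on $\{0,1\}^{m^j}$ by recursion on the length of $q$. For empty $q$ it is the identity. Otherwise cut the word into $m$ equal blocks and apply $\mathrm{dec}_{(q_2,\dots,q_j)}$ to each. If all results are defined and form a codeword, return its $q_1$th bit. This is the recursion of the sum-check protocol for tensor codes [11]. Two facts follow by induction.

* If an array indexed by $[cm]^j$ is encoded along each of its $j$ axes, then $\mathrm{dec}_q$ of the result is entry $q$.
* Two words on which $\mathrm{dec}_q$ returns different bits differ in at least $(cm)^j$ places.

**Probing.** A *setting* is a $B\times K$ matrix $x$ of bits, with one column for each stage. In the $r$th quarter of the stages, a test $t$ *watches* the row that holds its bit from part $r$. A *witness* for $t$ is a word $y\in\{0,1\}^{4L}$ whose four quarters, decoded at the columns of the four bits of $t$, give values that pass $t$.

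For each test $t$ and each $e\in\{0,1\}$ there is a checker $(t,e)$. It gives the *sign* $e$ to the odd stages and the sign $1-e$ to the even stages. Given a witness $y$, it *fires* in whichever of the stages $2i-1,2i$ has sign $1-y_i$. A firing is a *hit* if the watched entry of $x$ equals the sign. Let $\mathrm{hit}(t,e,x)$ be the least number of hits over all witnesses.

**Lemma 1** *If the formula is satisfiable, some setting has $\mathrm{hit}(t,e,x)=0$ for all checkers. Otherwise, for every setting, the average of $\mathrm{hit}(t,e,x)$ over the checkers is $\Omega(K/Q)$.*

**Proof:** Given an assignment that passes all tests, encode each row of each part and write every bit of the encoding twice. The encodings themselves serve as witnesses.

For the converse, fix $x$ and keep only its odd columns. Give a bit in column $q$ the value $v$ if the word in its row and quarter is at distance less than $(cm)^j/2$ from a word with $\mathrm{dec}_q=v$. At most one $v$ qualifies. Use 0 if none does. If $t$ fails under this assignment, every witness is at distance at least $(cm)^j/2$ from the odd entries that $t$ watches.

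Let $D$ be the number of pairs of stages $2i-1,2i$ whose watched entries differ, and let $n_e=\mathrm{hit}(t,e,x)$. In such a pair one of the two checkers is hit whatever it does, so $n_0+n_1\ge D$. In any other pair, a checker is hit exactly when $y_i$ differs from the common entry. So $n_0\ge(cm)^j/2-D$. It follows that $n_0+n_1\ge(cm)^j/4\ge K/(32Q)$. □

Call $E\subseteq[KQ]$ *admissible* if $1\le|E|\le3$ and $\max E-\min E\le\theta Q$.

**Lemma 2** *For each checker one can construct a system of equations $\sum_{i\in E}z_i=1$ over Boolean variables $z_1,\dots,z_{KQ}$, with all sets $E$ admissible, such that:*

1. *the vectors $(z_Q,z_{2Q},\dots,z_{KQ})$ obtained from solutions are exactly the firing patterns of witnesses;*
2. *$z_{kQ}$ occurs only in the equation $z_{kQ-1}+z_{kQ}=1$.*

**Proof:** A witness can be recognized in one left-to-right pass that stores at most $m$ bits for each level of the recursion. Each step of the pass is a circuit of size $\mathrm{poly}(m)$, which can also output the two firing bits.

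Circuits translate into such equations in the usual way (cf. [13]). The equation $a+\bar a=1$ gives negation. The four equations

$$a+g_{00}+g_{01}=\bar a+g_{10}+g_{11}=b+g_{00}+g_{10}=\bar b+g_{01}+g_{11}=1$$

force $g_{11}=a\wedge b$. An equation with a single variable forces acceptance.

Give each stage $Q$ consecutive variables, divided into blocks of size $\theta Q/2$. Put step $i$ in the first block of stage $2i-1$, and copy its outputs from block to block. End stage $k$ with the negated firing bit followed by the firing bit. Every equation lies within two consecutive blocks. □

## 3 The Tree Case

The price function will be very close to $\psi(p,w)=\sqrt{pw}$. We first build, for each checker, a tree that can be served cheaply under $\psi$ only by solving the system of Lemma 2.

### 3.1 Checkers

For $u$ near 1 and $W$ near $5/16$, define

$$v(u)=\tfrac12\Big(u-\sqrt{u^2-2u+4W}\Big),\qquad d(u)=\frac{1/2-v(u)}{u}.$$

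These satisfy

$$du+v=\tfrac12,\qquad du^2+v^2=W.\tag{2}$$

At $(u,W)=(1,5/16)$ we have $v=d=\frac14$, $\partial v/\partial u=\frac12$, $\partial d/\partial u=-\frac34$ and $\partial v/\partial W=-2$. We stay within $O(\theta)$ of this point.

**Legs.** Give the variable $z_i$ the priority $2^{-i/Q}$. Let $E$ be admissible, with $S=|E|$. Let $u_1>\dots>u_S$ be the priorities of its variables divided by $2^{-\max E/Q}$, and write $v_l=v(u_l)$. Here $W=W_E$ is a parameter chosen below.

The *leg* of $E$ is a sequence of $S+1$ nodes. Node $l\le S$ has *depth* $d(u_l)$, and the last node has depth 1. For $l\le S$, the first $l$ nodes together have weight $W-v_l^2$ and *value* $\frac12-v_l$. The whole leg has weight $W$ and value $\frac12$. All node weights, node values and increments of depth are $\Omega(1/Q)$.

A *piece* is an interval of nodes. It defines a job, whose length is the depth of its last node and whose weight is its total weight. The prefixes $[1,l]$ and suffixes $[l+1,S+1]$, for $1\le l\le S$, are called *regular*. By (2) they have priorities $u_l$ and $v_l$, and they satisfy $\psi=\mathrm{val}$.

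Every other piece satisfies $\psi\ge1.1\,\mathrm{val}$. For the whole leg this holds because $\sqrt W\ge0.55$. A piece that contains neither end has value $v_i-v_l=O(\theta)$ for some $i<l$, while its $\psi$ is $\Omega(\sqrt{v_i-v_l})$.

Now multiply all depths by $2^{\max E/Q}$ and divide all weights by the same number. This preserves $\psi$, and it gives each prefix the priority of its variable.

Choose $W_E\in[5/16-\theta,\,5/16+\theta]$ for all admissible sets in turn. We require that the suffix priorities of all legs, together with the numbers $2^{-i/Q}$ for $i\in\mathbb Z$, have natural logarithms pairwise at least $\kappa$ apart. Within one leg this is automatic. Only $O(Q^3)$ other numbers are in range, and each excludes a set of values $W_E$ of measure $O(\kappa)$. So a greedy choice succeeds with room to spare.

The prefix belonging to $z_{kQ}$ is the *probe* of stage $k$. We will multiply its priority by a factor in $[1-\mu^2,1]$ and rebuild its leg with the same $W_E$ and the same scaling. This moves the logarithms above by only $O(\mu^2)$. The rest of this subsection holds for any such adjustment.

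**The tree of a checker.** Take a path from the root through weightless vertices $o_1,\dots,o_K$, with $o_k$ at distance $2^k\lambda/2$ from the root. The leg of each equation $E$ is attached as a path at $o_k$, where $k=\lceil\max E/Q\rceil$ is its stage. The *stem* of a set of pieces is $2^k\lambda$, where $k$ is the largest stage among them.

The prefixes that belong to one variable form a *bundle*. Each suffix is a bundle by itself. A bundle has at most $Q^2$ pieces, and their stages differ by at most one. Divide its stem $2^k\lambda$ into *shares*: one piece of stage $k$ is singled out, every other piece gets $2^k\sigma$, and the chosen piece gets the rest. For every nonempty proper subset of the bundle,

$$\text{stem of the subset}-\text{total share of the subset}\ \ge\ 2^k\sigma.\tag{3}$$

This is clear if the subset contains the chosen piece. Otherwise its stem is at least $2^{k-1}\lambda$ and its share is at most $2^kQ^2\sigma$.

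The share of a node is that of a regular piece ending at it. This is well defined, since all suffixes of a leg have the same share. Place each node at distance $(\text{depth}-\text{share})/2$ from the vertex where its leg is attached. Shares are an $O(\lambda)$ fraction of depths, so the nodes stay in order.

An excursion into this tree serves a set $Z$ made of at most one piece from each leg. Let $w(Z)$ be its weight. The shortest excursion that reaches all of $Z$ has length

$$p(Z)=\mathrm{stem}(Z)+\sum_{\text{pieces }i}(p_i-\mathrm{share}_i).$$

**Lemma 3** *If $Z$ is a bundle, then $p(Z)$ is the total length of its pieces and $\psi(p(Z),w(Z))=\mathrm{val}(Z)$. Otherwise $\psi(p(Z),w(Z))\ge(1+\mu)\mathrm{val}(Z)$. The partitions of all leg nodes into bundles correspond to the solutions of the system, with $z_i=1$ when the bundle of $z_i$ is used.*

**Proof:** In a bundle the shares add up to the stem and all pieces have the same priority. This gives the first claim. A partition into bundles covers each leg by exactly one prefix and the complementary suffix. This gives the last claim.

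Suppose $Z$ is not a bundle, and let $u=\sqrt{w(Z)/p(Z)}$. Then

$$\psi(p(Z),w(Z))=\frac u2\,\mathrm{stem}(Z)+\sum_i\frac12\Big((p_i-\mathrm{share}_i)u+\frac{w_i}u\Big).\tag{4}$$

A piece of priority $u'$ has $\frac12(p_iu+w_i/u)=\psi(p_i,w_i)\cosh\ln(u/u')$. Call the piece *tuned* if it is regular and $|\ln(u/u')|\le\kappa/3$. An untuned piece contributes to (4) at least

$$(1-O(\lambda))(1+\kappa^2/18)\,\mathrm{val}\ \ge\ (1+\kappa^2/20)\,\mathrm{val}.$$

So we are done if no piece is tuned.

By the choice of the $W_E$, all tuned pieces lie in one bundle. Their total value is therefore at most $Q^2$, and $u=\Theta(2^{-k})$ for the stage $k$ of that bundle. Together with the stem, they contribute at least their value plus $\frac u2(\mathrm{stem}(Z)-\text{their total share})$.

If they form a proper subset of the bundle, this surplus is $\Omega(\sigma)$ by (3), which exceeds $\mu Q^2$. If they form the whole bundle, the surplus is nonnegative and $Z$ also has an untuned piece. That piece contributes $\Omega(\kappa^2/Q)$ beyond $(1+\mu)$ times its value, which again exceeds $\mu Q^2$. □

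### 3.2 The instance

When discussing stage $k$, we measure lengths in units of $2^k$, weights in units of $2^{-k}$ and densities in units of $4^{-k}$. Costs and inversions are unaffected. The tree $T$ has four ingredients, joined at the root.

**Gadgets.** Let $h=\alpha\Delta^3$. A path from the root contains a weightless *hub* for each stage, at distance $h$ from the root in the units of that stage. For each row $b\in[B]$ put $\rho_b=1-2b\Delta/\alpha$. Gadget $(b,k)$ consists of three leaves attached to the hub of stage $k$:

* *anchors* $a_1$ and $a_0$, on edges of length $\Delta/2-h$, with weights $\Delta(\rho_b+2\Delta)$ and $\Delta(\rho_b-2\Delta)$;
* a *switch* $s$, on an edge of length $p_s/2$, with weight $w_s=p_s\rho_b$, where $p_s=\alpha^2\Delta$.

The *gadget jobs* have these weights, and lengths $\Delta$, $\Delta$ and $p_s$. Thus the job of an anchor includes the journey to the hub and back, while that of the switch does not. We call $\rho_b-\Delta/\alpha$ the *separating density* of the gadget.

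**Checkers.** If a checker watches row $b$ in stage $k$, adjust its probe to density $\rho_b+\Delta$ for sign 1 and $\rho_b-\Delta$ for sign 0. A copy of *mass* $\nu$ is obtained by multiplying all lengths, weights and values by $\nu$. Include $4^K$ equal copies of every checker, so that the total mass of all checkers is $\mu^3$. The mass that watches any one gadget is $O(\mu^3/B)=O(\mu\Delta)$.

**Spares.** For each leg with $S$ prefixes in a copy of a checker, add $S-1$ *spare* legs of the same mass. A spare is attached directly to the root, with each node at half its depth. It is identical to the original leg, except that a probe is given the separating density of its gadget.

The *load* is the set of jobs that contains, for every such leg, all $2S$ regular pieces of its spare version. If the leg and its spares use different prefixes, they reproduce the load, apart from the change to a fired probe. This keeps the profile almost independent of what the checkers compute.

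**Background.** List the following densities, now in absolute units:

* $4^{-k}(\rho_b+i\Delta)$ for $i=-2,\dots,2$, and $4^{-k}(\rho_b-\Delta/\alpha)$, for every gadget;
* the densities of all regular pieces of checkers and spares;
* $4^{-2K}$ and $4^K$.

Cut every gap of ratio above $1+\mu$ into gaps with ratios in $[1+\mu/3,1+\mu]$. Call the resulting points *knots*. By the choice of the $W_E$, no other knot falls among the gadget knots of a stage.

Let $\varphi$ equal $\sqrt\rho$ at 0 and at the knots, be linear in between, and be constant after the last knot. Put $P^*=\varphi'$. Then $\|P^*\|^2=O(K)$. We have $\Phi=\psi$ for jobs whose density is a knot, and $\Phi\ge(1-\mu^2)\psi$ for all densities in $[4^{-2K},4^K]$.

The profile $P^*$ is that of one job for each knot, whose length is the drop in slope there. Call this length the *capacity* of the knot. For an inner knot $\rho$ with neighbors $\rho^-<\rho^+$, it is

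$$(1+o(1))\,(\rho^+-\rho^-)\,\rho^{-3/2}/8 .$$

For each knot, attach a *background leaf* to the root. Its excursion has the density of the knot. Its length is the capacity minus the length of the load and gadget jobs at that knot. These lengths are positive, as the following estimates in stage units show.

* The knots $\rho_b$ and $\rho_b\pm\Delta$ have capacity $(1+o(1))\Delta/4$. The knots $\rho_b\pm2\Delta$ have capacity above $100\Delta$. None of them carries load.
* A separating knot carries load $O(\mu\Delta)$, and its background job has length at least $\Delta/(5\alpha)$.
* The knot of a suffix complementary to a probe has capacity $\Omega(\Delta)$ and load $O(\mu\Delta)$.
* Any other loaded knot has capacity $\Omega(\mu)$ and load $O(\mu^3Q^2)$.

One correction balances the two positions of a switch. Let $f_0$ be the length of the background job at $\rho_b-\Delta$. Reset the length of the one at $\rho_b+\Delta$ to $f_1=f_0+2h\rho_b/\Delta$, keeping its density. This changes its length by $O(\Delta^2)$. Define the *fee* of the gadget by

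$$F=f_0p_s\Delta+hw_s=f_1p_s\Delta-hw_s\ \le\ \alpha^2\Delta^3.$$

Let $C_0$ be the total price of the background jobs, the gadget jobs and the load, plus all fees, minus $\frac12\|P^*\|^2$. Apart from the corrections, these jobs have profile $P^*$, so $C_0=O(K)$. The price of the load equals the total value of all checkers and spares.

### 3.3 The latency

**Lemma 4** *If the formula is satisfiable, then $\mathrm{OPT}(T)\le C_0+O(\mu^6)$. Otherwise $\mathrm{OPT}(T)\ge C_0+\Omega(\mu^5/Q)$. The second bound also holds if checkers and spares are split further into copies of smaller mass.*

**Proof:** Every copy has mass at most $4^{-K}$. Hence the sum of $p(Z)w(Z)$ over the excursions into checkers and spares is at most $2^{-K}\mathrm{poly}(K)$. We may therefore treat their nodes as served at the midpoints of their jobs.

Call an excursion into the hub path a *trip*. A gadget is in *state 1* if one trip serves just $a_1$ and then $s$, and another serves just $a_0$. It is in *state 0* if one trip serves just $a_1$, and another serves just $s$ and then $a_0$. In both states the anchors are reached at the midpoints of their gadget jobs. The switch is reached $h$ before its midpoint in state 1, and $h$ after it in state 0.

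*Satisfiable formulas.* Take the setting of Lemma 1. Partition each checker into bundles according to a witness without hits, and let the spares of each leg use its other prefixes. Order all jobs by decreasing density, putting each $a_1$ last and each $a_0$ first among jobs of equal density. Then move each switch next to the anchor that the setting prescribes.

Since there are no hits, each gadget has only one inversion, between its switch and a background job. Together with the term $\pm hw_s$, this costs exactly the fee. By (1) it remains to show that $\|P-P^*\|^2=O(\mu^6)$.

In stage $k$, a fired probe of mass $\nu$ and its suffix replace two jobs of the load. This changes the profile by $O(\nu)$ on two intervals of length $O(\Delta)$ determined by the row, and by $O(\nu\Delta)$ elsewhere on $[0,1]$. Each point lies in the intervals of $O(1)$ rows. The corrections to the background add $O(B\Delta^2)$ on $[0,1]$. So the error of stage $k$ is the sum of two terms:

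* a term of size $O(\mu\Delta)$, on a set of measure $O(B\Delta)=O(\mu^2)$ at densities $\Theta(1)$;
* a term of size $O(\mu^2\Delta)$ on $[0,1]$.

The first terms of different stages have boundedly overlapping supports. For the second terms, note that $\sum_k2^k\mathbf 1_{[0,4^{-k}]}$ has squared norm $O(K)$. Thus $\|P-P^*\|^2=O(K\mu^4\Delta^2)=O(\mu^6)$.

*Unsatisfiable formulas.* Take an optimal tour. Call a gadget *tangled* if its two anchors share a trip, or if one of its leaves shares a trip with a leaf of another gadget. Call it *split* if it is not tangled and uses three trips. Every other gadget is in state 0 or 1, because two leaves on a common trip are best served in order of weight divided by edge length. Let $x$ record the states, with 0 for split and tangled gadgets.

Turn the tour into a sequence of jobs.

* An excursion to a background leaf gives its job. An excursion into a checker or spare gives $(p(Z),w(Z))$.
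* A gadget in state 0 or 1 gives its gadget jobs.
* A split gadget gives its gadget jobs, with the switch lengthened by $2h$.
* A tangled gadget gives its gadget jobs, with both anchors shortened by $2h$.

The latency is at least the cost of this sequence, minus $hw_s$ for each gadget in state 1, plus $hw_s$ for each gadget in state 0. We bound the cost by (1), without the term $\frac12\|P-P^*\|^2$. Put $\eta=\alpha^2\Delta^2/5$. We show that the latency is at least

$$C_0+\eta\sum_{\text{copies}}\nu\cdot\mathrm{hit}(t,e,x)-o(\mu^6).\tag{5}$$

The jobs of checkers and spares have densities within the range of the knots. The prices paid by a spare add up to at least its value. By Lemma 3 the same holds for a checker. If a checker of mass $\nu$ has an excursion that is not a bundle, its prices exceed its value by $\Omega(\nu\mu/Q)$. This is more than $\nu\eta K$, so it covers that checker's term in (5). Every other checker fires according to a witness, and it suffices to find $\nu\eta$ for each of its hits. We now show that each gadget supplies its fee and pays for the hits on it.

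In state 1, a job of density $\rho_b+\Delta$ comes either before $a_1$ or after $s$. Either way it is in an inversion of size at least $p_s\Delta$ times its length. For the background job, this inversion together with $-hw_s$ gives the fee. A probe that scores a hit has length at least $\nu/5$, so it gives $\nu\eta$. State 0 is the same, with density $\rho_b-\Delta$ and the term $+hw_s$.

For a split or tangled gadget, the fee and the hits come to at most $\alpha^2\Delta^3+O(\mu\Delta\eta)\le2\alpha^2\Delta^3$. Near density 1 we have $\partial\Phi/\partial p=\varphi-\rho\varphi'\in[0.4,0.6]$. So the longer switch of a split gadget raises its price by at least $0.8h$, which is enough.

The shorter anchors of a tangled gadget lower its price by at most $2.4h$. It therefore suffices to assign it inversions of size $\Delta^3/20$.

If its anchors share a trip, the background job at $\rho_b-\Delta$ is inverted with one of them, and this inversion has size at least $\Delta^3/10$.

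Now consider a trip that serves leaves of $r\ge2$ gadgets. List these gadgets by decreasing density, and choose one leaf of each on the trip. For each gadget but the last, the background job at its separating density is inverted with its chosen leaf or with that of the next gadget. The size is at least

$$\alpha^2\Delta\cdot\frac{\Delta}{5\alpha}\cdot\frac{\Delta}{2\alpha}=\frac{\Delta^3}{10}.$$

Share these $r-1$ inversions equally among the $r$ gadgets.

No inversion has been counted twice, so (5) holds. By Lemma 1, its middle term is $\Omega(\eta\mu^3K/Q)=\Omega(\mu^5/Q)$. □

**Theorem 1 (Lower bound for weighted trees)** *Let $0<\delta<1/2$. Suppose minimum latency on weighted trees can be approximated within $1+\epsilon$ in time $2^{O(\epsilon^{-3/2+\delta})}\,n^{O(\epsilon^{-1/2+\delta})}$. Then 3SAT with $N$ clauses can be decided in time $2^{N^{1-2\delta/3+o(1)}}$, and (H) fails.*

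**Proof:** The tree $T$ has $2^{O(K)}$ vertices, and its nonzero lengths and weights lie between $2^{-O(K)}$ and $2^{O(K)}$. Let $\tau=2^{-CK\log K}$ for a large constant $C$. Round all lengths and weights to positive multiples of $\tau$. Replace a node of weight $w$ by $w/\tau$ nodes at distance at most $\tau^2$ from each other. After rescaling by $\tau$, the optimum has changed by $o(\mu^6)$. The new instance, and $C_0$ to the same accuracy, can be computed in time $2^{O(K\log K)}$.

Run the scheme with $\epsilon=\mu^6/K=K^{-1-o(1)}$. Since $C_0=O(K)$, Lemma 4 shows that the answer is below $C_0+\mu^{11/2}$ exactly when the formula is satisfiable. The running time is $2^{K^{3/2-\delta+o(1)}}$, and $K=N^{2/3+o(1)}$. □

## 4 The Euclidean Case

A star with many long edges does not embed in the plane. However, an edge with round-trip length $p$ can be imitated by an $R\times R$ grid with spacing $p/R^2$. Visiting a given fraction of the grid takes about the same fraction of $p$, while the diameter of the grid is only $O(p/R)$. We apply this recursively to every edge outside the hub path.

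**Theorem 2 (Lower bound for the plane)** *Theorem 1 holds with the Euclidean plane in place of weighted trees.*

**Proof:** Call the root and the hubs *stations*. The leaves, checkers and spares attached to them are *branches*. A branch has at most $K+4$ levels. Each of its vertices has at most $K$ children, and the edge to a child is at most $K$ times as long as the edge to the parent.

Let $R=K^8$ and $\xi=K^{-4}$, and let $M=2^{CK}$ for a large constant $C$. Build a tree $\tilde T$ as follows. Replace each branch by $M^2$ copies, with lengths and weights divided by $M^2$. Then, working downward in each copy, replace every child subtree, with the edge above it, by $R^2$ copies scaled by $1/R^2$. The tree $\tilde T$ has $2^{O(K\log K)}$ vertices. For a vertex $v$ that is not a station, let $s_v$ be twice the length of the edge above it.

*Placement.* Put the stations on a line, at their distances in $T$. Suppose $v$ has been placed, and let $s^*$ be the largest $s_c$ among its children outside the hub path. Put the copies of its $i$th such child on a square grid with spacing $s_c$ and lower left corner $v+(2iRs^*,0)$. Use $M$ in place of $R$ if $v$ is a station.

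Each child $c$ is then at distance at least $s_c$ from its parent and from its siblings. If $v$ is not a station, all its descendants lie within $O(K^2/R)\,s_v$ of it, both in $\tilde T$ and in the plane. By the choice of $M$, everything attached to a station lies within $\xi\ell$ of it, where $\ell$ is the length of the shortest edge of $T$.

It follows that Euclidean distances are at least $1-O(\xi)$ times the distances in $\tilde T$. This is clear for points attached to different stations. For points below distinct children $c,c'$ of one vertex, the tree distance is at most $(\frac12+\xi)(s_c+s_{c'})$. Their Euclidean distance is at least $\max(s_c,s_{c'})-\xi(s_c+s_{c'})$. For a vertex and a descendant, use the same estimates with $s_{c'}=0$.

*Satisfiable formulas.* Follow the tour of Lemma 4. Whenever it goes down an edge of a branch, sweep the corresponding grid row by row. At each grid point, perform the scaled remainder of that excursion recursively.

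Entering and leaving the grids below $v$ costs $O(K^3/R)s_v$. At a station it costs $O(\xi\ell)$ for each branch entered. So every journey from a station into a branch grows by a factor of at most $1+O(\xi)$. The copies of a leaf are reached, on average, at the midpoint of their sweep. The timing inside a checker or spare is negligible, as before. The latency is at most $C_0+O(\mu^6)+O(\xi K)=C_0+O(\mu^6)$.

*Unsatisfiable formulas.* It suffices to show that $\mathrm{OPT}(\tilde T)\ge C_0+\Omega(\mu^5/Q)$.

Some optimal tour of $\tilde T$ serves the copies of each background or gadget leaf consecutively. Indeed, two runs of such copies have the same density, and they are separated by a closed walk from their station. Moving the first run after this walk and moving the second run before it change the latency in opposite directions. One of the two moves therefore joins the runs at no cost, and it splits no other run. A complete run costs the same as the original leaf.

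Now consider one of the $M^2$ copies of a checker or spare. A *section* of it is obtained by keeping one copy of every child, from the top down. Split the mass of the copy equally among new copies of the original branch, one for each section. Replace each excursion by a series of depth-first excursions into the new copies, each covering the edges that the old excursion covered in its section.

An edge that was scaled by $R^{-2i}$ lies in an $R^{-2i}$ fraction of the sections. So the series is no longer than the old excursion, and it serves the same weight. The latency rises by at most $2^{-K}\mathrm{poly}(K)$ in total. We now have a tour of $T$ with its checkers and spares split further, and Lemma 4 applies.

Finally, round the coordinates and remove the node weights as in Theorem 1. □

## 5 A matching scheme for trees

Within one time scale, the tours of [2] cross each separator $O(1/\epsilon)$ times. We show that about $\epsilon^{-1/2}$ crossings suffice, for all edges at once. Nothing in this section uses (H).

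**Theorem 3 (Structure theorem)** *Let $0<\epsilon<1/2$. Consider a walk of length $\ell$ in a tree of maximum degree 3 that serves $w$ nodes, each at a designated visit. There is a walk with the same ends and no greater length that serves the same nodes, increases the sum of their service times by at most $\epsilon\ell w$, and traverses every edge at most $X(\epsilon)=\epsilon^{-1/2}2^{O(\sqrt{\log(1/\epsilon)})}$ times.*

**Proof:** A shortest walk with given ends and given vertex set uses each edge at most twice. This settles the case $\ell w=0$. Otherwise scale lengths and weights so that $\ell=w=1$. Root the tree. The *size* of a vertex is the weight served there plus the length spent on the edge above it. The total size is at most 2.

A *cluster* is a connected set of vertices with at most three boundary edges. For any $F\ge2$, a cluster of size $\gamma$ can be divided, by cutting $O(F)$ edges, into clusters that are single vertices or have size at most $\gamma/F$. To do so, mark at most $F$ vertices whose removal leaves components of that size. Mark also the inner ends of the boundary edges, close the marked set under lowest common ancestors, and cut all edges at marked vertices.

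Let $r=\lceil\sqrt{\log_2(2/\epsilon)}\rceil$ and $F=2^r$. Starting from the whole tree, apply $r$ rounds of this division. We modify the walk so that the edges cut in the first $i$ rounds are traversed at most $X_i$ times, where $X_0=0$. No modification increases the number of traversals of any edge.

Suppose the edge $ab$ is cut in round $i$ from a cluster of size $\gamma$. A *loop* is a subwalk that starts with the step from $a$ to $b$ and ends with the next step back. At most $3X_{i-1}$ loops leave the cluster. Let $A_1,\dots,A_D$ be the other loops, and let $M_l$ be the closed walk between $A_l$ and $A_{l+1}$. If we exchange $M_l$ with either neighbor, the two loops become adjacent. They can then be fused by dropping two traversals of $ab$.

Regard each subwalk as the vector (length, weight), with polar angle $\vartheta\in[0,\pi/2]$. Exchanging a closed walk $Y$ with the closed walk $Y'$ that follows it costs $|Y||Y'|\sin(\vartheta(Y)-\vartheta(Y'))$. If $\vartheta(A_l)\le\vartheta(A_{l+1})$ for some $l$, one of the two exchanges is free. Otherwise the cheaper exchange at $l$ costs at most

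$$|M_l|\cdot\big(|A_l|+|A_{l+1}|\big)\cdot\big(\vartheta(A_l)-\vartheta(A_{l+1})\big).$$

Summed over $l$, the three factors are at most $2$, $2\gamma$ and $\pi/2$. By the inequality of arithmetic and geometric means, some fusion costs at most $2\pi\gamma/(D-1)^3$. Reducing the number of these loops to $D_0$ therefore costs $O(\gamma/D_0^2)$.

Over all cut edges and all rounds the cost is $O(rF/D_0^2)$. This is at most $\epsilon$ for a suitable $D_0=O(\sqrt{rF/\epsilon})$. We may take $X_i=2D_0+6X_{i-1}+2$, so $X_r=O(6^rD_0)$.

Each final cluster with more than one vertex has size at most $\epsilon$. Replace each maximal subwalk inside it by a shortest walk with the same ends and the same vertices. No service is delayed by more than $\epsilon$, and each inner edge is now traversed at most $2(3X_r+1)$ times. The total cost is at most $2\epsilon$, so running the argument with $\epsilon/2$ proves the theorem. □

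The algorithm combines this theorem with the windows of Sitters [15]. It rounds the entries of its table, as Skachkov and Dorn [16] do in the Euclidean case.

**Theorem 4 (Scheme for weighted trees)** *Minimum latency on weighted trees can be approximated within $1+\epsilon$ in deterministic time $2^{\epsilon^{-3/2-o(1)}}n^{O(1)}$.*

**Proof:** It suffices to achieve $1+O(\epsilon)$ for $\epsilon\le1/4$. Round the edge lengths up to positive multiples of $\epsilon/n^3$ times the largest distance from the root. This costs at most $\epsilon\,\mathrm{OPT}$, and after scaling the lengths are integers bounded by $\mathrm{poly}(n/\epsilon)$. Using edges of length zero and auxiliary vertices, make the maximum degree 3 and move each node that must be served to a leaf.

*Windows.* Let $\Lambda=\lceil1/\epsilon\rceil$ and $X=(\Lambda+2)X(\epsilon)$. For an offset $o\in[\Lambda]$, put $t_i=2^{i\Lambda-o-1}$ for $i=0,\dots,I$, where $t_I$ is the first of these numbers that exceeds the total length of the tree.

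Let $C_v$ be the arrival times in an optimal tour, and let $U(t)$ count the nodes with $C_v>t$. The powers of two below $C_v$ add up to at most $2C_v$. Hence some offset has $\sum_it_iU(t_i)\le2\epsilon\,\mathrm{OPT}$. We try all offsets.

A solution for *window* $i<I$ consists of two things:

* a subtree $S_i$ that contains the root and has length at most $t_i$;
* a closed walk $\Omega_i$ from the root, of length at most $2t_{i+1}$, that uses each edge at most $X$ times.

A node pays nothing if it lies in $S_i$. Otherwise it pays its service time on $\Omega_i$, or a penalty of $16t_{i+1}$ if it is not served.

The optimal tour yields cheap solutions. Let $S_i$ span the nodes with $C_v\le t_i$. Follow the tour to the last node reached by time $t_{i+1}$, and return to the root. Cut this walk at the last nodes reached by the times $2^lt_i$, for $0\le l\le\Lambda$. Apply Theorem 3 to each of the $\Lambda+2$ parts, designating the nodes with $t_i<C_v\le t_{i+1}$. The part that serves $v$ has length at most $2C_v$. So the payments over all windows total at most $(1+2\epsilon)\mathrm{OPT}+32\epsilon\,\mathrm{OPT}$.

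Conversely, take any solutions that respect the length bounds up to a factor 2. Traverse $S_0,\Omega_0,S_1,\Omega_1,\dots$ in order, and finally the whole tree, using depth-first search for the subtrees. Then $\Omega_0$ starts at time 0, each $\Omega_i$ starts by time $16t_i$, and the tour ends by time $16t_I$. A node first covered in window $i\ge1$ has paid $16t_i$ in the previous window. A node that is never covered has paid $16t_I$. Thus the latency is at most the total payment.

*Solving a window.* Use a top tree [1]. This is a binary hierarchy of connected edge sets, of depth $H=O(\log n)$, with the single edges at the bottom and the whole tree at the top. Each set has at most two boundary vertices, where the root counts as a boundary vertex.

Restricted to one set, $\Omega_i$ is an ordered list of at most $6X$ walks between boundary vertices. A *signature* records the ends, the length and the number of served nodes of each of these walks. It also records which boundary vertices lie in $S_i$, and the length of $S_i$ inside the set. For each signature the table stores the least payment of the nodes in the set, counting only travel inside the set.

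For a single edge we enumerate all possibilities. The edge belongs to $S_i$ exactly when its lower end does, and in that case its upper end must belong to $S_i$ too. To combine two signatures, check that they agree about $S_i$. Then try the $2^{O(X)}$ ways to interleave their lists and to join consecutive walks with matching ends. The new payment is the sum of the two old payments, plus the length of each walk times the number of nodes served later by the other list.

At every level, round the nonzero lengths and counts up to powers of $1+\epsilon/H$. The recorded numbers, including the payments, then overestimate the true ones by a factor $1+O(\epsilon)$. For lengths this factor is below 2. At the top, accept the signatures that describe at most one closed walk from the root and whose recorded lengths are within twice the bounds.

There are $(\log n/\epsilon)^{O(X)}$ signatures for each set. If $\log n\le X^2$, then $(\log n)^{O(X)}=2^{O(X\log X)}$. Otherwise it is $n^{o(1)}$. The total time is therefore $2^{O(X\log X)}n^{O(1)}$, and $X=\epsilon^{-3/2-o(1)}$. □

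## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms* **1**(2), 2005.

[2] S. Arora and G. Karakostas. Approximation schemes for minimum latency problems. *Proc. 31st STOC*, 1999.

[3] S. Bartlmae. Inapproximability of Euclidean Steiner tree. arXiv:2611.24611, 2026.

[4] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Computing* **38**(2), 2008.

[5] L. Chen, L. Tao and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261, 2021.

[6] R. Cole, J. Correa, V. Gkatzelis, V. Mirrokni and N. Olver. Inner product spaces for MinSum coordination mechanisms. *Proc. 43rd STOC*, 2011.

[7] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM* **54**(3), 2007.

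[8] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.

[9] S. Kisfaludi-Bak, J. Nederlof and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. *Proc. 62nd FOCS*, 2021.

[10] D. Marx. On the optimality of planar and geometric approximation schemes. *Proc. 48th FOCS*, 2007.

[11] O. Meir. IP = PSPACE using error-correcting codes. *SIAM J. Computing* **42**(1), 2013.

[12] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Computer and System Sciences* **43**(3), 1991.

[13] T. Schaefer. The complexity of satisfiability problems. *Proc. 10th STOC*, 1978.

[14] R. Sitters. The minimum latency problem is NP-hard for weighted trees. *Proc. 9th IPCO*, 2002.

[15] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *Proc. 25th SODA*, 2014. arXiv:1307.4289.

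[16] D. Skachkov and Y. Dorn. An efficient polynomial-time approximation scheme for the weighted Euclidean Minimum Latency Problem in fixed dimension. arXiv:2611.15425, 2026.
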